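\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\REAL}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\Jac}{\mathbf{J}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Num}{\mathcal{N}}
\newcommand{\Pos}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\Large\bf A Golden-Ratio Law for\\ Binary Tensors of Low Triple Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent local convergence theory for binary tensor completion assumes that a low-rank model interpolates the signed labels. We determine how large and how numerous such label tensors are. The largest cubical sign tensor with triple rank at most $R$ and no repeated slices has side $2^{(\varphi+o(1))R^2}$, where $\varphi=(\sqrt5-1)/2$. For the CP model with the same number of parameters, $\varphi$ is replaced by $2/3$. We find all attainable triples of size exponents in both models. For $2R-1\le I\le J\le K$ and $K\gg R^4$, the number of $I\times J\times K$ sign tensors of triple rank at most $R$ is $2^{(1+o(1))R^2(J+K)}$, so the smallest mode makes no leading-order contribution. The same exponent holds for large cubical tensors under random sampling. All lower bounds are attained by labels with a root at which the residual error bound holds and the Levenberg--Marquardt iteration converges quadratically.
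\end{abstract}

\section{Introduction}\label{Sec-1}

Low-rank models explain a binary tensor through a small number of latent factors \cite{WL20}. In the triple decomposition of Qi et al.\ \cite{QCBZ21}, every index carries an $R\times R$ matrix, and an entry is the trace of a product of three such matrices. Chen, Yan, and Zheng \cite{CYZ26} fit this model to binary data by a Levenberg--Marquardt (LM) method. They prove local quadratic convergence under two conditions. The labels must be realizable, meaning that the fitted entries equal a fixed multiple of the signed labels, and a residual error bound must hold at a root. For $R=1$ they reduce both conditions to a linear system modulo two. For $R=2$ they give examples, including a realizable $10\times8\times5$ tensor that repeats the slices of a $4\times4\times4$ tensor.

We ask how rich the class of labels covered by this theory is. Repeating slices preserves realizability, so there are two natural measures: the largest format without repeated slices, and the number of realizable tensors of a given format. Linear algebra allows at most $2^{R^2}$ distinct slices in each mode, or one bit per factor entry. We show that this bound cannot be approached in all three modes at once, and we find the exact tradeoff between the exponents. We also treat the canonical polyadic (CP) model of rank $R^2$, which is the parameter-matched competitor in \cite{CYZ26}.

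The size question for matrices is well understood. Kotlov and Lov\'asz \cite{KL96} prove that a twin-free graph with adjacency rank $d$ has $O(2^{d/2})$ vertices. Kupavskii and Weltge \cite{KW22} prove that two spanning subsets of $\REAL^d$ with all scalar products in $\{0,1\}$ have sizes whose product is at most $(d+1)2^d$. Kupavskii and Tsarev \cite{KT24} give a stability version. Applying these results to tensor flattenings does not answer our question, since flattening ranks at most $d$ permit $2^{d-O(\sqrt d)}$ distinct slices in every mode (Remark~\ref{rem:flat}). The bounds must therefore use the trilinear form that defines the model.

Our argument connects this form with extremal graph theory. A low-rank sign tensor contains a large constant box, and the box yields three subspaces on which the form vanishes. A leading-term argument of Sawin and Tao \cite{ST16} turns the subspaces into a triangle-free tripartite graph. The edge densities of such graphs are described by Bondy et al.\ \cite{BSTT06}, whose theorem is the source of the golden ratio. In the other direction, we convert every triangle-free tripartite graph into a realizable sign tensor by adding one internal index.

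Constant boxes are studied in connection with the log-rank conjecture; see Lovett \cite{L16} and Sudakov and Tomon \cite{SuT23} for matrices, and \cite{DKW11,HLS25} for the tensor conjecture. We need a box of density $2^{-o(d)}$ when the flattening ranks are at most $d$. Knowing no published statement of this form, we prove one as an auxiliary lemma, without optimizing its exponent. Its proof uses a moment comparison of Lata{\l}a and Nayar \cite{LN20} and a cleaning step adapted from Gavinsky and Lovett \cite{GL14}.

The paper makes three contributions.
\begin{enumerate}
\item We determine the attainable size exponents of sign tensors without repeated slices in the triple and CP models. This is an asymptotically sharp trilinear counterpart of the theorem in \cite{KW22}. The cubical exponents are $(\sqrt5-1)/2$ and $2/3$.
\item We count realizable labels, under full observation and under random sampling. In both models a large cubical tensor carries asymptotically $2/3$ of a bit per factor entry.
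\item We give an error-bound certificate valid for every representation size. It shows that adding the error-bound condition to realizability changes none of these exponents.
\end{enumerate}

Section~\ref{Sec-2} states the results. Section~\ref{Sec-3} contains the construction and the certificate. Section~\ref{Sec-4} proves the size bounds, Section~\ref{Sec-5} proves the counting theorems, and Section~\ref{Sec-6} lists remaining questions.

\section{Realizable labels and main results}\label{Sec-2}

\subsection{Models and regular roots}

Write $[N]=\{1,\ldots,N\}$ and $\log=\log_2$. Constants in $O(\cdot)$ are absolute unless a subscript is shown. A trilinear form $\Phi$ on $\REAL^d$ defines the model
\[
 \theta_{ijk}(\xv)=\Phi(a_i,b_j,c_k),\qquad (i,j,k)\in[I]\times[J]\times[K],
\]
where $\xv$ collects the vectors $a_i,b_j,c_k\in\REAL^d$. The \emph{triple model} of size $R\ge2$ has $d=R^2$ and $\Phi(A,B,C)=\tr(ABC)$ on $R\times R$ matrices. It represents exactly the tensors of triple rank at most $R$. The \emph{CP model} of rank $d\ge2$ has $\Phi(a,b,c)=\sum_p a(p)b(p)c(p)$.

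Let $\Omega\ne\varnothing$ be the observed set and $s\in\{-1,1\}^\Omega$ the signed labels. The loss $q$ of \cite{CYZ26} is analytic, satisfies $q''>0$, and has its minimizer at some $t_0>0$. The residual is $G(\xv)=(s_\omega q'(s_\omega\theta_\omega(\xv)))_{\omega\in\Omega}$. Its root set is
\[
 \mathbb X^*=\{\xv:\theta_\omega(\xv)=t_0s_\omega\text{ for all }\omega\in\Omega\}.
\]
Let $\Jac(\xv)$ be the Jacobian of $(\theta_\omega)_{\omega\in\Omega}$.

\begin{definition}[Realizable and regular labels]
The labels are \emph{realizable} if $\mathbb X^*\ne\varnothing$. They are \emph{regular} if $\Jac$ has constant rank near some root. We denote the numbers of realizable and regular label vectors by $\Num(\Omega)$ and $\Num_{\rm reg}(\Omega)$.
\end{definition}

Near such a root, the distance to $\mathbb X^*$ is at most a constant times $\|G\|$ \cite[Theorem~3.2]{CYZ26}. The exact LM iteration with damping $\|G\|^\delta$, $1\le\delta\le2$, then converges quadratically from all nearby points \cite[Theorem~4.3]{CYZ26}. These two proofs use only smoothness of the tensor map, so they cover both models. By homogeneity, neither realizability nor regularity depends on $t_0$, and we take $t_0=1$.

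A \emph{slice} is obtained by fixing one index. The \emph{flattening rank} in a mode is the dimension of the span of its slices; it is at most $d$ for every tensor in the model. A fully observed sign tensor is \emph{twin-free} if no two slices in the same mode are equal. We repeatedly use the following fact:
\begin{equation}\label{eq:cube}
 \text{an affine space of dimension $u$ contains at most $2^u$ sign vectors.}
\end{equation}
Indeed, its projection onto some $u$ coordinates is injective.

\subsection{Sizes and counts}

Put $\Lambda=d^{3/4}\log(2d)$ and $\varphi=(\sqrt5-1)/2$. Let $\Dom$ denote the region below that corresponds to the model:
\[
\begin{aligned}
 \Dom_{\rm triple}&=\{(\xi,\eta,\zeta)\in[0,1]^3:\min\{\xi\eta+\zeta,\ \eta\zeta+\xi,\ \zeta\xi+\eta\}\le1\},\\
 \Dom_{\rm CP}&=\{(\xi,\eta,\zeta)\in[0,1]^3:\xi+\eta+\zeta\le2\}.
\end{aligned}
\]
Since $\xi+\eta-1\le\xi\eta$, we have $\Dom_{\rm triple}\subset\Dom_{\rm CP}$. Set $n_0=2R-1$ for the triple model and $n_0=d$ for the CP model.

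\begin{theorem}[Attainable formats]\label{thm:size}
The following statements hold in both models.
\begin{enumerate}
\item If a twin-free $I\times J\times K$ sign tensor is realizable, then some $(\xi,\eta,\zeta)\in\Dom$ satisfies
\[
 \log I\le\xi d+O(\Lambda),\qquad\log J\le\eta d+O(\Lambda),\qquad\log K\le\zeta d+O(\Lambda).
\]
\item For every $(\xi,\eta,\zeta)\in\Dom$ there is a regular twin-free sign tensor with
\[
 \log I\ge\xi d-O(\sqrt d),\qquad\log J\ge\eta d-O(\sqrt d),\qquad\log K\ge\zeta d-O(\sqrt d).
\]
\item The largest side $m$ of a realizable twin-free cubical sign tensor satisfies
\[
 \log m=\varphi R^2+O(R^{3/2}\log R)\quad\text{(triple)},\qquad
 \log m=\tfrac23d+O(\Lambda)\quad\text{(CP)}.
\]
The same estimates hold for regular tensors.
\end{enumerate}
\end{theorem}

\begin{theorem}[Number of fully observed label tensors]\label{thm:count}
Let $n_0\le I\le J\le K$ and $\Omega=[I]\times[J]\times[K]$. In both models,
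\[
 d(J+K)-O(\sqrt d\,K+d^2)\le\log\Num_{\rm reg}(\Omega)\le\log\Num(\Omega)\le d(J+K)+O(\Lambda K+d^3).
\]
In particular, both logarithms are $(1+o(1))d(J+K)$ when $d\to\infty$ and $K/d^2\to\infty$.
\end{theorem}

\begin{theorem}[Number of randomly observed label vectors]\label{thm:random}
Fix either model and its size. Let $\Omega$ contain each element of $[m]^3$ independently with probability $\pi=\pi(m)\ge m^{-1/4}$. With probability tending to one as $m\to\infty$,
\[
 \bigl(2d-O(\sqrt d)\bigr)m\le\log\Num_{\rm reg}(\Omega)\le\log\Num(\Omega)\le\bigl(2d+O(\Lambda)\bigr)m.
\]
\end{theorem}

Thus the parameter-matched models have the same leading counting exponent, although their attainable formats differ.

\begin{remark}[Flattening ranks give no tradeoff]\label{rem:flat}
Let $h\ge1$. Index each mode by the triples $(X,u,v)$ of the forms $(X,0,0)$, $(0,e_p,0)$, and $(0,0,e_p)$, where $X\in\{0,1\}^{h\times h}$ and $p\in[h]$. Set
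\[
 s_{ijk}=1-2\,(u_j^TX_iv_k+u_k^TX_jv_i+u_i^TX_kv_j).
\]
At most one of the three terms is nonzero, because at most one of $X_i,v_i,u_i$ is nonzero. Every coordinate of $(X_i,u_i,v_i)$ can be read from slice $i$, and likewise in the other modes. We obtain a twin-free sign tensor of side $2^{h^2}+2h$ with flattening ranks at most $(h+1)^2$.
\end{remark}

\section{Extremal tensors and an error-bound certificate}\label{Sec-3}

\subsection{The construction}

For the triple model, index rows and columns by $\{0\}\cup P$, where $P=[R-1]$, and put $\Pos=P\times P$. Sets $E_A,E_B,E_C\subset\Pos$ are \emph{admissible} if there are no $x,y,z$ with $(x,y)\in E_A$, $(y,z)\in E_B$, and $(z,x)\in E_C$. Equivalently, they are the edge sets of a triangle-free tripartite graph. With $\mathbf1_X$ denoting an indicator, define
\[
\begin{aligned}
 \Fam_0&=\{e_0e_0^T\}\cup\{e_0e_0^T+e_0e_p^T:p\in P\}\cup\{e_0e_0^T-2e_pe_0^T:p\in P\},\\
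 \Fam(E)&=\Fam_0\cup\{e_0e_0^T+\mathbf1_X:X\subset E\}.
\end{aligned}
\]
We call the second and third kinds of matrices in $\Fam_0$ \emph{exit} and \emph{return} matrices.

For the CP model, index coordinates by $\{0\}\cup\Pos$, where $\Pos=[d-1]$. After rescaling the coordinates of the first factor, we may assume that
\[
 \Phi(a,b,c)=a(0)b(0)c(0)-2\sum_{p\in\Pos}a(p)b(p)c(p).
\]
Here admissibility means $E_A\cap E_B\cap E_C=\varnothing$, and
\[
 \Fam_0=\{e_0\}\cup\{e_0+e_p:p\in\Pos\},\qquad\Fam(E)=\Fam_0\cup\{e_0+\mathbf1_X:X\subset E\}.
\]
This extends the pairing of unit vectors with the Boolean cube in \cite{KW22}. In both models, $\Fam_0$ consists of $n_0$ linearly independent elements and $|\Fam(E)|\ge2^{|E|}$.

\begin{lemma}[Sign values and separation]\label{lem:sign}
For admissible sets, $\Phi$ takes only the values $\pm1$ on $\Fam(E_A)\times\Fam(E_B)\times\Fam(E_C)$. Moreover, if $a\in\REAL^d$ and $\Phi(a,b,c)=0$ for all $b,c\in\Fam_0$, then $a=0$. The same separation property holds in the other modes.
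\end{lemma}
\begin{proof}
In the CP model, the three supports in $\Pos$ share at most one point: either one of them is a singleton, or they lie in $E_A,E_B,E_C$. Separation holds because $\Fam_0$ is a basis.

In the triple model, $\tr(ABC)=\sum A_{xy}B_{yz}C_{zx}$ is a sum over closed walks of length three. The walk $(0,0,0)$ contributes $1$. Walks inside $P$ contribute zero by admissibility. Every other walk has exactly one step from $0$ to $P$ and one step from $P$ to $0$. If it contributes, these steps use an exit matrix and a return matrix, and the contribution is $-2$.

At most one such walk contributes. If only two of $A,B,C$ are exit or return matrices, they fix two steps and hence the walk. If all three are, the remaining step must be $0\to0$, so the exit step is immediately followed by the return step. In a cyclic word of length three, an exit matrix is immediately followed by a return matrix in at most one place. Hence $\tr(ABC)=\pm1$.

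Finally, the span of $\Fam_0$ contains $ve_0^T$ and $e_0u^T$ for all $u,v\in\REAL^R$. Separation follows from $\tr(A\,ve_0^T\,e_0u^T)=u^TAv$ and cyclic symmetry.
\end{proof}

\subsection{Constant rank at the constructed roots}

Let $\mathfrak g$ be the vector space of triples $L=(L_A,L_B,L_C)$ of linear maps on $\REAL^d$ such that
\begin{equation}\label{eq:gauge}
 \Phi(L_Aa,b,c)+\Phi(a,L_Bb,c)+\Phi(a,b,L_Cc)=0
\end{equation}
for all $a,b,c$. Write $L\xv=(L_Aa_i,L_Bb_j,L_Cc_k)$. Then $\mathfrak g\xv\subset\ker\Jac(\xv)$ at every point.

\begin{lemma}[Extension of infinitesimal symmetries]\label{lem:extend}
Let $\mathcal H=\spn\Fam_0$. Any linear maps $L_A,L_B,L_C:\mathcal H\to\REAL^d$ that satisfy \eqref{eq:gauge} on $\mathcal H^3$ extend to an element of $\mathfrak g$.
\end{lemma}
\begin{proof}
In the CP model, $\mathcal H=\REAL^d$. In the triple model, substitute $B=ve_0^T$ and $C=e_0u^T$ into \eqref{eq:gauge} to obtain
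\[
 u^TL_A(A)v=-e_0^TL_C(e_0u^T)Av-u^TAL_B(ve_0^T)e_0 .
\]
The row vector $e_0^TL_C(e_0u^T)$ is linear in $u$, and $L_B(ve_0^T)e_0$ is linear in $v$. Together with cyclic symmetry, this gives fixed matrices such that, on $\mathcal H$,
\[
 L_A(A)=X_1A+AY_2,\qquad L_B(B)=Y_1B+BZ_2,\qquad L_C(C)=Z_1C+CX_2.
\]
Use these formulas to extend the maps. With $X=X_1+X_2$, $Y=Y_1+Y_2$, and $Z=Z_1+Z_2$, the left side of \eqref{eq:gauge} is
\[
 \tr(XABC)+\tr(AYBC)+\tr(ABZC).
\]
Taking $A=e_0u^T$, $B=ve_0^T$, and $C=e_0e_0^T$ gives $u^TYv=-(X_{00}+Z_{00})u^Tv$. Thus $Y$ is a scalar matrix. By symmetry so are $X$ and $Z$, and $X+Y+Z=0$. The displayed expression therefore vanishes for all $A,B,C$.
\end{proof}

A \emph{frame} consists, in each mode, of disjoint nonempty groups of indices, one for each element of $\Fam_0$. A point $\xv$ is \emph{framed} if every index in a group carries the corresponding element. The set $\Omega$ \emph{links} the frame if the following condition and its analogues in the other modes hold. For any $i,i'\in[I]$, possibly equal, and any groups $\Gamma\subset[J]$ and $\Gamma'\subset[K]$, some $(j,k)\in\Gamma\times\Gamma'$ has both $(i,j,k)$ and $(i',j,k)$ in $\Omega$. Full observation links every frame.

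\begin{proposition}[An error-bound certificate for every rank]\label{prop:cert}
Suppose that $\Omega$ links a frame. Then distinct framed points have distinct observed values, and $\Jac$ has constant rank near every framed point.
\end{proposition}
\begin{proof}
At a framed point, the observed values include $\Phi(a_i,b,c)$ for all $i$ and all $b,c\in\Fam_0$. These determine $a_i$ by Lemma~\ref{lem:sign}. The other modes are treated in the same way, which proves the first claim.

Let $\xv$ be framed and $\dot\xv=(\dot a_i,\dot b_j,\dot c_k)\in\ker\Jac(\xv)$, so that
\[
 \Phi(\dot a_i,b_j,c_k)+\Phi(a_i,\dot b_j,c_k)+\Phi(a_i,b_j,\dot c_k)=0,\qquad(i,j,k)\in\Omega.
\]
If $i,i'$ belong to one group, subtracting two such equations gives $\Phi(\dot a_i-\dot a_{i'},b,c)=0$ for all $b,c\in\Fam_0$. Thus $\dot\xv$ is constant on each group. Its values there define linear maps on $\mathcal H$, which satisfy \eqref{eq:gauge} because each product of three groups meets $\Omega$. Let $L\in\mathfrak g$ be an extension. The kernel vector $\dot\xv-L\xv$ vanishes on all groups. The equations with two indices in groups, together with separation, show that it vanishes everywhere. Hence $\ker\Jac(\xv)=\mathfrak g\xv$.

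For $\xv'$ near $\xv$, lower semicontinuity of matrix rank gives
\[
 \dim\ker\Jac(\xv)\ge\dim\ker\Jac(\xv')\ge\dim\mathfrak g\xv'\ge\dim\mathfrak g\xv=\dim\ker\Jac(\xv).
\]
This proves the second claim.
\end{proof}

\begin{example}[A regular tensor with $R=3$]
Take $P=\{1,2\}$, $E_A=\{1\}\times P$, $E_B=P\times\{1\}$, and $E_C=\Pos\setminus\{(1,1)\}$. Listing the three families gives a twin-free regular $8\times8\times12$ sign tensor. It has $768$ entries and $252$ factor variables, so the error bound holds without full row rank.
\end{example}

\section{Constant boxes and attainable formats}\label{Sec-4}

\subsection{An auxiliary estimate for constant boxes}

Rectangles and boxes are products of nonempty index sets. We write $\rho(Q)$ for the density of $Q$ and $\Ex_Q$ for the uniform average over $Q$. All $L^2$ norms refer to uniform probability measures.

We use Grothendieck's theorem in its factorization form \cite[Section~2]{P12}. Suppose that a real matrix $H$ satisfies $\Ex[H(y,z)f(y)g(z)]\le\kappa$ for all sign functions $f,g$. Then there are positive functions $u,v$ with $\Ex u^2=\Ex v^2=1$ such that the kernel $H(y,z)/(u(y)v(z))$ has $L^2$ operator norm at most $2\kappa$. Strict positivity can be arranged because the real Grothendieck constant is less than two.

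\begin{lemma}[Rectangle averages control the $L^1$ norm]\label{lem:matrix}
Let $M$ be a real matrix of rank at most $n$, and let $a\ge0$ and $\gamma>0$. If $\Ex_QM\le a+\gamma\ln(1/\rho(Q))$ for every rectangle $Q$, then
\[
 \Ex M+\tfrac12\Ex|M|\le\tfrac32a+24\gamma\sqrt{n+1}.
\]
\end{lemma}
\begin{proof}
Let $h(t)=t+|t|/2$. Choose a rectangle $Q$ that maximizes $\Ex_Qh(M)-\frac32\gamma\ln(1/\rho(Q))$. Define $\tau$ by $h(\tau)=\Ex_Qh(M)$, and put $H=h(M)-h(\tau)$ on $Q$. For a subrectangle $Q'$ of relative density $\sigma$, maximality gives
\[
 \Ex_Q[H\mathbf1_{Q'}]\le\tfrac32\gamma\sigma\ln(1/\sigma)\le\gamma .
\]
For sign functions $f,g$, the function $(1+fg)/2$ is the indicator of at most two disjoint rectangles. Since $\Ex_QH=0$, we obtain $\Ex_Q[Hfg]\le4\gamma$.

Take Grothendieck weights $u,v$ on $Q$, and set $H'=H/(uv)$ and $M'=(M-\tau)/(uv)$. The slope of $h$ is at least $1/2$, so $H'M'\ge(M')^2/2$ pointwise. Also $\rank M'\le n+1$. Duality of the operator and nuclear norms gives
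\[
 \tfrac12\|M'\|_2^2\le\Ex_Q[H'M']\le8\gamma\sqrt{n+1}\,\|M'\|_2 .
\]
By Cauchy--Schwarz, $\Ex_Q|M-\tau|\le\|M'\|_2\le16\gamma\sqrt{n+1}$. Therefore
\[
 \max\{\tau,0\}\le a+\gamma\ln(1/\rho(Q))+16\gamma\sqrt{n+1}.
\]
Comparing $Q$ with the whole matrix gives $\Ex h(M)\le h(\tau)-\frac32\gamma\ln(1/\rho(Q))$. The claim follows from $h(\tau)\le\frac32\max\{\tau,0\}$.
\end{proof}

\begin{lemma}[A large constant box]\label{lem:box}
A sign tensor with flattening ranks at most $d$ is constant on a box of density at least $2^{-O(\Lambda)}$.
\end{lemma}
\begin{proof}
Let $T$ be the indicator of a least frequent sign, and put $n=d+1$. Both $T$ and its shifts by constants have flattening ranks at most $n$. Set $\varepsilon=1/(8n^2)$ and $\ell=\kappa_0n^{3/4}$, where the absolute constant $\kappa_0$ is chosen below.

\textit{Step 1: An extremal box.}
Choose a box $Q=X\times Y\times Z$ that minimizes $(\Ex_QT+\varepsilon)\rho(Q)^{-1/\ell}$, and let $p=\Ex_QT$. Comparison with the whole tensor gives $p\le1/2$ and $\rho(Q)\ge\varepsilon^\ell$. Put $T_0=p-T$ on $Q$ and $\gamma=(p+\varepsilon)/\ell$. A subbox $Q'$ of relative density $\sigma$ satisfies $\Ex_{Q'}T+\varepsilon\ge(p+\varepsilon)\sigma^{1/\ell}$. Since $e^{-t}\ge1-t$, this yields
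\begin{equation}\label{eq:spread}
 \Ex_{Q'}T_0\le\gamma\ln(1/\sigma).
\end{equation}
The next two steps show that $p\le\varepsilon$.

\textit{Step 2: Moments of slice functionals.}
The function $w(x)=\Ex_{y,z}T_0(x,y,z)$ has mean zero on $X$. Applying \eqref{eq:spread} to the indices with $w>0$ gives $\Ex|w|\le2\gamma/e\le\gamma$. Thus $X_1=\{x:|w(x)|\le2\gamma\}$ contains at least half of $X$.

Let $X'\subset X_1$ have size $\sigma|X_1|>0$. The matrix $M=\Ex_{x\in X'}T_0(x,\cdot,\cdot)$ has rank at most $n$ and mean at least $-2\gamma$. By \eqref{eq:spread}, it satisfies Lemma~\ref{lem:matrix} with $a=\gamma\ln(2/\sigma)$. Hence, for an absolute constant $\kappa_1$,
\begin{equation}\label{eq:avg}
 \Ex|M|\le\kappa_1\gamma\bigl(\sqrt n+\ln(1/\sigma)\bigr).
\end{equation}
For $g:Y\times Z\to[-1,1]$, define $f_g(x)=\Ex_{y,z}[T_0(x,y,z)g(y,z)]$ on $X_1$. Apply \eqref{eq:avg} to the $j$ indices with the largest values of $f_g$. It shows that the $j$th largest value is at most $\kappa_1\gamma(\sqrt n+\ln(|X_1|/j))$. The same holds for $-f_g$. Put $k=\lceil\sqrt n\rceil$. Using $\int_0^1\ln^{2k}(1/\sigma)\,d\sigma=(2k)!$ and Minkowski's inequality, we obtain
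\begin{equation}\label{eq:moment}
 (\Ex_{X_1}f_g^{2k})^{1/(2k)}\le2\kappa_1\gamma(\sqrt n+2k)\le10\kappa_1\gamma\sqrt n .
\end{equation}

\textit{Step 3: From moments to one slice.}
This step is a form of the comparison in \cite{LN20}. The functions $f_g$ span a space of dimension at most $n$. Their $k$th powers therefore lie in a space of dimension $N\le\binom{n+k}{k}\le(2e\sqrt n)^k$. Let $\psi_1,\ldots,\psi_N$ be an orthonormal basis of that space in $L^2(X_1)$. Some $x_*\in X_1$ satisfies $\sum_r\psi_r(x_*)^2\le N$. By Cauchy--Schwarz,
\[
 f_g(x_*)^{2k}\le N\,\Ex_{X_1}f_g^{2k}\qquad\text{for every }g.
\]
Choose $g$ to be the sign of $T_0(x_*,\cdot,\cdot)$. Since $T$ is Boolean and $p\le1/2$, we have $|T_0|\ge p$ everywhere, and so $f_g(x_*)\ge p$. By \eqref{eq:moment}, $p\le24\kappa_1\gamma n^{3/4}$. With $\kappa_0=48\kappa_1$, this reads $p\le(p+\varepsilon)/2$. Thus $p\le\varepsilon$.

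\textit{Step 4: Removing the remaining ones.}
Let $X_2\subset X$ index the slices of $T|_Q$ with mean at most $2\varepsilon$. Then $|X_2|\ge|X|/2$. At most $n$ of these slices span all of them, so they are all supported in a set $W\subset Y\times Z$ of density at most $2n\varepsilon$. Let $Y_2$ consist of the rows in which $W$ has density at most $4n\varepsilon$. Then $|Y_2|\ge|Y|/2$.

On $X_2\times Y_2\times Z$, choose at most $n$ spanning slices in the second mode. Delete every $z$ such that $(y,z)\in W$ for a chosen index $y$. This deletes a fraction at most $4n^2\varepsilon=1/2$ of $Z$. The tensor $T$ vanishes on the remaining box, whose density is at least $\varepsilon^\ell/8=2^{-O(\Lambda)}$.
\end{proof}

\subsection{Vanishing subspaces}

\begin{proposition}[A size bound for any trilinear form]\label{prop:subspace}
Let $\Phi$ be any trilinear form on $\REAL^d$, and let $(\Phi(a_i,b_j,c_k))$ be a twin-free $I\times J\times K$ sign tensor. There are subspaces $U,V,W\subset\REAL^d$ with $\Phi(U,V,W)=0$ and
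\[
 \log I\le\dim U+O(\Lambda),\qquad\log J\le\dim V+O(\Lambda),\qquad\log K\le\dim W+O(\Lambda).
\]
\end{proposition}
\begin{proof}
Take a constant box $X\times Y\times Z$ from Lemma~\ref{lem:box}. Let $U=\spn\{a_i-a_{i'}:i,i'\in X\}$, and define $V,W$ likewise. Constancy gives $\Phi(U,V,W)=0$. The full slices indexed by $X$ are distinct sign vectors in an affine space of dimension at most $\dim U$. By \eqref{eq:cube}, $2^{-O(\Lambda)}I\le|X|\le2^{\dim U}$. The other two bounds follow in the same way.
\end{proof}

Bondy et al.\ \cite{BSTT06} prove that a tripartite graph with edge densities $\xi,\eta,\zeta$ contains a triangle whenever $\xi\eta+\zeta$, $\eta\zeta+\xi$, and $\zeta\xi+\eta$ all exceed one; see also \cite[Theorem~2.2]{BJT10}. The leading-term method of \cite{ST16} transfers this statement to subspaces.

\begin{lemma}[Dimensions of vanishing subspaces]\label{lem:lead}
In either model, $\Phi(U,V,W)=0$ implies $(\dim U,\dim V,\dim W)/d\in\Dom$.
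\end{lemma}
\begin{proof}
In the triple model, give the coordinates $A_{xy}$, $B_{yz}$, and $C_{zx}$ the weights $x-Ry$, $Ry-R^2z$, and $R^2z-x$, where $0\le x,y,z<R$. In the CP model, give $a(p),b(p),c(p)$ the weights $p,p,-2p$. The weights within each factor are distinct, and every monomial of $\Phi$ has total weight zero.

The leading position of a nonzero vector is its nonzero coordinate of largest weight. By Gaussian elimination, the set $E_U$ of leading positions of vectors in $U$ has $\dim U$ elements. Define $E_V,E_W$ likewise. Suppose that the leading positions of $a\in U$, $b\in V$, and $c\in W$ form a monomial of $\Phi$. Every other triple of nonzero coordinates has negative total weight. Thus exactly one term of $\Phi(a,b,c)$ is nonzero, a contradiction.

In the CP model, $E_U\cap E_V\cap E_W$ is therefore empty, and the dimensions sum to at most $2d$. In the triple model, the three sets form a triangle-free tripartite graph with parts of size $R$, and the quoted theorem applies.
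\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Part 1 follows from Proposition~\ref{prop:subspace} and Lemma~\ref{lem:lead}.

For part 2 in the triple model, cyclic symmetry lets us assume $\xi\eta+\zeta\le1$. Choose $X,Z\subset P$ of sizes $\lfloor\xi(R-1)\rfloor$ and $\lfloor\eta(R-1)\rfloor$, and set
\[
 E_A=X\times P,\qquad E_B=P\times Z,\qquad E_C=\Pos\setminus(Z\times X).
\]
In the CP model, cover $\Pos$ by three sets of sizes $\lceil(1-\xi)(d-1)\rceil$, $\lceil(1-\eta)(d-1)\rceil$, and $\lceil(1-\zeta)(d-1)\rceil$, and take their complements. In both cases the sets are admissible, and their sizes are at least $\xi d,\eta d,\zeta d$ minus $O(\sqrt d)$.

As factors, list without repetition any subsets of $\Fam(E_A)$, $\Fam(E_B)$, and $\Fam(E_C)$ that contain $\Fam_0$. The result is a twin-free sign tensor by Lemma~\ref{lem:sign}. It is regular by Proposition~\ref{prop:cert}, applied with groups of size one. Taking the whole families proves part 2.

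The maximum of $\min\{\xi,\eta,\zeta\}$ is $\varphi$ on $\Dom_{\rm triple}$, because $\varphi^2+\varphi=1$, and it is $2/3$ on $\Dom_{\rm CP}$. Part 1 gives the upper bounds in part 3. Taking three subsets of equal size in the construction gives the lower bounds.
\end{proof}

\section{Counting realizable labels}\label{Sec-5}

\subsection{Full observation}

Every realizable tensor arises from a twin-free one by repeating slices, but a union bound over all twin-free tensors would require $K$ to be exponential in $d$. We avoid this by using the fact that the condition $\theta_{ijk}^2=1$ is quadratic in each factor.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
\textit{Step 1: The lower bound.}
The sets $E_A=\varnothing$ and $E_B=E_C=\Pos$ are admissible. Fix a frame with groups of size one, and give the remaining indices arbitrary elements of the corresponding families. Lemma~\ref{lem:sign} and Proposition~\ref{prop:cert} give at least $2^{|\Pos|(J+K-2n_0)}$ regular sign tensors. Since $d-2\sqrt d\le|\Pos|\le d$ and $n_0\le d$, the lower bound follows.

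\textit{Step 2: Seeds.}
Let $S=(\Phi(a_i,b_j,c_k))$ be a sign tensor, and put $D=1+d+d^2$. Choose $X\subset[I]$ of size at most $D$ such that the vectors $(1,a_x,a_x\otimes a_x)$, $x\in X$, span all vectors $(1,a_i,a_i\otimes a_i)$. Choose $Y,Z$ likewise. The \emph{seed} of $S$ consists of $X,Y,Z$ and $S^0=S|_{X\times Y\times Z}$.

There are at most $(K+1)^{3D}$ choices of the index sets. To specify $S^0$, choose at most $d$ spanning slices in each mode and give the subtensor on their indices, which we call the core. Then give the restriction of every slice to the core indices of the other two modes. Each restriction lies in the span of the core slices, so it has at most $2^d$ possibilities by \eqref{eq:cube}. A linear relation among these restrictions also holds among the full slices, because the core indices of the other modes are spanning. These data therefore determine $S^0$ by trilinearity. The logarithm of the number of seeds is thus $O(d^3+d^2\log K)=O(d^3+K)$.

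\textit{Step 3: One twin-free tensor for each seed.}
Fix a seed. For $\lambda\in\REAL^X$, let $S^0_\lambda=\sum_x\lambda_xS^0_x$ be the corresponding combination of slices. Call $\lambda$ \emph{consistent} if
\[
 \sum_x\lambda_x=1,\qquad S^0_\lambda\otimes S^0_\lambda=\sum_x\lambda_x\,S^0_x\otimes S^0_x .
\]
Use the same definition in the other modes, and regard $S^0$ as a trilinear form. For consistent $\lambda,\mu,\nu$, applying the second identity in each mode gives
\[
 S^0(\lambda,\mu,\nu)^2=\sum_{x,y,z}\lambda_x\mu_y\nu_z(S^0_{xyz})^2=1.
\]
Unit vectors are consistent, so $S^0_\lambda$ is a sign matrix for each consistent $\lambda$. Choose one consistent vector for each such matrix, and do likewise in the other modes. The values of $S^0$ on the chosen vectors form a twin-free sign tensor, of format $\hat I\times\hat J\times\hat K$, say. It is realizable because $S^0$ is.

Suppose that $S$ has this seed. The coefficients that express $(1,a_i,a_i\otimes a_i)$ through the indices in $X$ form a consistent vector $\lambda^i$, since slices depend linearly on $a$. With $\mu^j,\nu^k$ defined likewise, $S_{ijk}=S^0(\lambda^i,\mu^j,\nu^k)$. Replacing these vectors by their chosen representatives does not change this value. Hence at most $\hat I^{I}\hat J^{J}\hat K^{K}$ tensors have the seed. By Theorem~\ref{thm:size}, the logarithm of this number is at most
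\[
 d(\xi I+\eta J+\zeta K)+O(\Lambda K)\le d(J+K)+O(\Lambda K),
\]
where we used $\xi\le(1-\eta)+(1-\zeta)$ and $I\le J\le K$. Summing over the seeds completes the proof.
\end{proof}

\subsection{Random observation}

Missing entries may take arbitrary real values, so Theorem~\ref{thm:count} does not apply directly. We show that entries other than $\pm1$ lie on few fibers, and that the freedom on these fibers is subject to the same dimension bound. We use the theorem of R\'onyai, Babai, and Ganapathy \cite{RBG01}: a family of $N$ polynomials of degree at most $\Delta$ in $v$ variables has at most $\binom{N\Delta+v}{v}$ zero patterns.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Put $t=\lceil m^{3/10}\rceil$ and $D=d^2+1$. Then $\pi t\ge m^{1/20}$ and $t^3=o(m)$.

\textit{Step 1: The lower bound.}
Fix a frame with groups of size $t$. The probability that $\Omega$ fails to link it is at most $3m^2n_0^2(1-\pi^2)^{t^2}=o(1)$. The construction in the preceding proof then gives at least $2^{2|\Pos|(m-n_0t)}$ regular label vectors.

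\textit{Step 2: A property of the sample.}
With probability $1-o(1)$, no matrix of rank at most $D$ that vanishes on the observed positions of a slice has $t$ nonzero entries in distinct rows and columns. Indeed, such entries form the diagonal of a $t\times t$ submatrix after reordering. Join two diagonal positions if one of the two corresponding off-diagonal entries is nonzero. An independent set in this graph has size at most $D$. By Tur\'an's theorem, the submatrix has at least $t^2/(2D)$ nonzero entries, all of them unobserved.

The entries of the submatrix are quadratic polynomials in $2tD$ variables, so there are $\exp(O_d(t\ln t))$ possible supports. A union bound shows that the failure probability is at most
\[
 3m^{2t+1}\exp\bigl(O_d(t\ln t)-\pi t^2/(2D)\bigr)=o(1).
\]
From now on, fix $\Omega$ with this property.

\textit{Step 3: Exceptional indices.}
Take realizable labels and factors that realize them. The tensor $(\theta_{ijk}^2-1)$ vanishes on $\Omega$ and has flattening ranks at most $D$. Choose at most $D$ spanning slices in each mode. Each has matrix rank at most $D$. By Step 2, a maximal set of its nonzero entries in distinct rows and columns has size less than $t$, and these rows and columns cover its support. Collecting them gives exceptional index sets $X_0,Y_0,Z_0$, each of size at most $2Dt$. Call an entry \emph{good} if at most one of its indices is exceptional. Then $\theta_{ijk}=\pm1$ at every good entry.

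\textit{Step 4: Classes and a dimension bound.}
On the span of $\{a_i:i\notin X_0\}$, define the linear map
\[
 \Psi_A(a)=\bigl(\Phi(a,b_j,c_k)\bigr)_{(j,k)\notin Y_0\times Z_0},\qquad N_A=\ker\Psi_A .
\]
Two nonexceptional indices belong to the same \emph{class} if their sign vectors $\Psi_A(a_i)$ agree. There are $\hat I\le2^d$ classes. Define $N_B,N_C,\hat J,\hat K$ likewise. The value of a good entry depends only on the classes of its nonexceptional indices and on its exceptional index, if there is one.

Apply Lemma~\ref{lem:box} to the sign tensor formed by class representatives, obtaining a constant box $X\times Y\times Z$. Put $U=N_A+\spn\{a_i-a_{i'}:i,i'\in X\}$, and define $V,W$ likewise. The form vanishes when one argument lies in its kernel space and the other two lie in the spans of nonexceptional factors. Together with constancy on the box, this gives $\Phi(U,V,W)=0$. By \eqref{eq:cube},
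\[
 |X|\le2^{\dim\Psi_A(U)}=2^{\dim U-\dim N_A},
\]
and similarly for $Y,Z$. Lemma~\ref{lem:lead} now yields
\begin{equation}\label{eq:budget}
 \hat I\hat J\hat K\,2^{\dim N_A+\dim N_B+\dim N_C}\le2^{2d+O(\Lambda)}.
\end{equation}

\textit{Step 5: Encoding the labels.}
The restrictions to $Y_0\times Z_0$ of all slices in the class of $i$ lie in the affine space
\[
 \bigl\{(\Phi(a_i+a,b_j,c_k))_{(j,k)\in Y_0\times Z_0}:a\in N_A\bigr\}.
\]
The \emph{list} of the class consists of all partial sign assignments on $Y_0\times Z_0$ that extend to a point of this space. By \eqref{eq:cube}, it has at most $2^{\dim N_A}$ members with any given domain.

To count the possible lists, describe the space by a base point and $d$ direction vectors, using $O_d(t^2)$ real variables. Membership in the list is solvability of a linear system in $d$ unknowns. This is decided by the vanishing of minors of order at most $d+1$. Over all partial assignments, only $t^{O_d(1)}$ different minors occur. The zero-pattern bound therefore allows $\exp(O_d(t^2\ln t))$ lists. Define and count lists in the other modes in the same way.

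Record the exceptional sets, the numbers of classes, the kernel dimensions, the table of good values, all lists, and the labels in $X_0\times Y_0\times Z_0$. There are $2^{o(m)}$ such records. Given the record, the labels are determined by two choices for each nonexceptional index: its class, and the member of that class's list that gives its observed labels with two exceptional indices. The domain of this member is fixed by $\Omega$. An index in the first mode thus has at most $\hat I2^{\dim N_A}$ choices, and similarly in the other modes. By \eqref{eq:budget},
\[
 \log\Num(\Omega)\le\bigl(2d+O(\Lambda)\bigr)m+o(m),
\]
which proves the theorem.
\end{proof}

\section{Conclusion}\label{Sec-6}

We determined the leading exponents for the sizes and the number of binary tensors that the triple and CP models interpolate. Triangle-free tripartite graphs govern the triple model and give the cubical exponent $(\sqrt5-1)/2$, compared with $2/3$ for the matched CP model. In both models, only the two largest modes contribute to the leading term of the count. The constructions have roots of locally constant Jacobian rank, so the labels covered by the quadratic convergence theorem of \cite{CYZ26} have the same exponents as all realizable labels.

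Three questions remain. Our upper and lower error terms, $O(\Lambda)$ and $O(\sqrt d)$, do not match. Theorem~\ref{thm:count} does not determine the count when $K=O(d^2)$. Finally, equality of exponents does not decide whether most realizable label tensors are regular.

\begin{thebibliography}{99}\small

\bibitem{BJT10} R. Baber, J. R. Johnson, and J. Talbot, The minimal density of triangles in tripartite graphs, arXiv:0910.1237.

\bibitem{BSTT06} A. Bondy, J. Shen, S. Thomass\'e, and C. Thomassen, Density conditions for triangles in multipartite graphs, \emph{Combinatorica} 26 (2006), 121--131.

\bibitem{CYZ26} Y. Chen, X. Yan, and B. Zheng, A structured Levenberg--Marquardt method for binary tensor completion, arXiv:2611.27382.

\bibitem{DKW11} J. Draisma, E. Kushilevitz, and E. Weinreb, Partition arguments in multiparty communication complexity, arXiv:0909.5684.

\bibitem{GL14} D. Gavinsky and S. Lovett, En route to the log-rank conjecture: new reductions and equivalent formulations, \emph{Proc.\ ICALP}, 2014.

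\bibitem{HLS25} L. Hambardzumyan, S. Lovett, and M. Shirley, The log-rank conjecture: new equivalent formulations, arXiv:2510.02583.

\bibitem{KL96} A. Kotlov and L. Lov\'asz, The rank and size of graphs, \emph{J. Graph Theory} 23 (1996), 185--189.

\bibitem{KT24} A. Kupavskii and D. Tsarev, Stability for binary scalar products, arXiv:2404.17933.

\bibitem{KW22} A. Kupavskii and S. Weltge, Binary scalar products, \emph{J. Combin. Theory Ser. B} 156 (2022); arXiv:2008.07153.

\bibitem{LN20} R. Lata{\l}a and P. Nayar, Hadamard products and bounds on moments of random vectors, \emph{Adv. Math.} 375 (2020), 107414.

\bibitem{L16} S. Lovett, Communication is bounded by root of rank, \emph{J. ACM} 63 (2016).

\bibitem{P12} G. Pisier, Grothendieck's theorem, past and present, \emph{Bull. Amer. Math. Soc.} 49 (2012), 237--323.

\bibitem{QCBZ21} L. Qi, Y. Chen, M. Bakshi, and X. Zhang, Triple decomposition and tensor recovery of third order tensors, \emph{SIAM J. Matrix Anal. Appl.} 42 (2021); arXiv:2002.02259.

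\bibitem{RBG01} L. R\'onyai, L. Babai, and M. K. Ganapathy, On the number of zero-patterns of a sequence of polynomials, \emph{J. Amer. Math. Soc.} 14 (2001), 717--735.

\bibitem{ST16} W. Sawin and T. Tao, Notes on the ``slice rank'' of tensors, blog post, \emph{What's new}, 2016.

\bibitem{SuT23} B. Sudakov and I. Tomon, Matrix discrepancy and the log-rank conjecture, arXiv:2311.18524.

\bibitem{WL20} M. Wang and L. Li, Learning from binary multiway data: probabilistic tensor decomposition and its statistical optimality, \emph{J. Mach. Learn. Res.} 21 (2020).

\end{thebibliography}

\end{document}
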